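# ONE SUPERMARTINGALE SHOWS WHEN SELF-REINFORCEMENT ENDS SELF-IMPROVEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system that copies the revisions its judge accepts also copies the judge's mistakes. Anonymous (2026) proved that misclassified templates then take over the proposal pool at a polynomial rate, so that every fixed rule that starts by improving utility ends with negative drift. Their proof embeds the pool in continuous-time birth processes and identifies the limit laws of those processes. We prove the full theorem with one nonnegative supermartingale, verified by two one-step expectations. The argument needs no embedding, second moment, preliminary growth estimate, or martingale convergence theorem. The same lemma gives their tradeoff for adaptive rules with its original constant. All proofs are self-contained.

## 1 INTRODUCTION

In a self-improvement loop, accepted revisions become templates for later proposals. A deterministic judge that passes a harmful template once will pass every copy of it, so the frequency of its errors can grow while its accuracy stays fixed.

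Anonymous (2026), which we call the source paper, makes this precise. Its main theorem states that misclassified templates take over the pool whenever they are copied more readily than correctly rejected ones, and it gives the exponent of the takeover. Eventual negative drift under fixed acceptance rules is a corollary. A second theorem, proved there by a different method, limits the number of revisions under adaptive rules. We reprove all three statements and keep their numbering (Thm. 1, Cor. 1, and Thm. 2). The source paper's sequential test is a separate result and is not treated here.

The proofs rest on one observation. Let $X_t$ be a count that grows in unit steps, let $\Gamma_t$ be its accumulated expected relative growth, and let $\mathsf H_k$ be the $k$th harmonic number. Then

$$W_t=X_te^{-\Gamma_t}+\Gamma_t-\mathsf H_{X_t-1}$$

is a nonnegative supermartingale, so it stays bounded. It is large when $\log X_t$ is far above $\Gamma_t$, and also when $\log X_t$ is far below $\Gamma_t$. Hence $\log X_t-\Gamma_t$ stays bounded (Lem. 1). Thm. 1 follows because the two template types have proportional $\Gamma_t$. Thm. 2 follows from a linear inequality among the $\Gamma_t$ of several counts.

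**Related work.** Observed at harmful rounds, the pool in Thm. 1 is a randomly reinforced urn, and its growth rates are known (May and Flournoy, 2009; Zhang, 2011). Such urns have been analyzed by continuous-time embedding (Athreya and Karlin, 1968; Davis, 1990; Pemantle, 2007) and by ratios of powers of the counts (Pemantle and Volkov, 1999).

Both parts of $W_t$ have earlier uses. Zhang et al. (2008) normalize urn counts by $e^{-\Gamma_t}$. Martingales built from reciprocal weights are standard for reinforced processes (Limic and Tarrès, 2007; Launay, 2012). Harmonic versions, controlled in $L^2$, appear in *Pólya Grammars* (2026, Thm. 9.7) and in the source paper's proof of Thm. 2. The conclusion of Lem. 1 is therefore known in substance. Our contribution is to prove it by adding the two parts, a step we have not seen in this literature, and to derive both theorems from it. Sec. 4 compares the proofs.

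## 2 GROWTH OF REINFORCED ERRORS

All processes are adapted to a filtration $(\mathcal F_t)_{t\ge0}$ and have deterministic initial values. We write $O(1)$ for a sequence that is almost surely bounded, where the bound may be random. Set $\mathsf H_k=\sum_{i=1}^k1/i$ and $\mathsf H_0=0$. Comparison with $\int du/u$ gives

$$\mathsf H_{n-1}\le1+\log n,\qquad \mathsf H_{n-1}-\mathsf H_{m-1}\ge\log(n/m)\qquad(1\le m\le n).\tag{1}$$

We use two elementary facts, both proved in App. A. A martingale keeps its mean at a bounded stopping time. A nonnegative supermartingale is almost surely bounded (Ville, 1939).

**Definition 1** (Count and clock)**.** A *count* is an integer-valued process $X$ with $X_0\ge1$ and $X_{t+1}-X_t\in\{0,1\}$. Its *rate* and its *clock* are

$$\gamma_t(X)=\frac{\mathbb P(X_{t+1}=X_t+1\mid\mathcal F_t)}{X_t},\qquad \Gamma_t(X)=\sum_{i<t}\gamma_i(X).$$

**Lemma 1** (A count follows its clock)**.** *Every count $X$ satisfies*

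$$\log X_t=\Gamma_t(X)+O(1).\tag{2}$$

*For every bounded stopping time $T$,*

$$\mathbb E\,\Gamma_T(X)=\mathbb E\,\mathsf H_{X_T-1}-\mathsf H_{X_0-1}.\tag{3}$$

*Proof.* Since $X_t\le X_0+t$ and $0\le\gamma_t\le1$, all variables below are integrable. A step has conditional probability $\gamma_tX_t$. It raises $X_t$ by $1$ and $\mathsf H_{X_t-1}$ by $1/X_t$. Therefore

$$\mathbb E[X_{t+1}\mid\mathcal F_t]=(1+\gamma_t)X_t\le e^{\gamma_t}X_t,\qquad \mathbb E[\mathsf H_{X_{t+1}-1}\mid\mathcal F_t]=\mathsf H_{X_t-1}+\gamma_t.$$

As $\Gamma_{t+1}=\Gamma_t+\gamma_t$ is $\mathcal F_t$-measurable, $X_te^{-\Gamma_t}$ is a supermartingale and $\Gamma_t-\mathsf H_{X_t-1}$ is a martingale. The martingale gives Eq. (3).

The sum $W_t$ of the two is a supermartingale. With $u_t=\log X_t-\Gamma_t$, the first bound in Eq. (1) gives

$$W_t=X_te^{-\Gamma_t}+\Gamma_t-\mathsf H_{X_t-1}\ \ge\ e^{u_t}-1-u_t\ \ge\ 0.$$

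Thus $W_t=O(1)$. Since $e^u-1-u\to\infty$ as $|u|\to\infty$, also $u_t=O(1)$. □

### 2.1 MODEL

We recall the model of the source paper. Fix $g,h,p\in(0,1)$, $\omega\in(0,1]$, and an initial utility $x_0\in(0,1)$, and write $s(x)=x(1-x)$. The judge has finitely many outputs, and each harmful template always receives the same one. Before round $t$, the pool holds $n_{j,t}$ harmful templates with output $j$, where $n_{j,0}\ge1$. Its size is $n_t=\sum_jn_{j,t}$, and its initial size is $N$.

Given the history $\mathcal F_t$, a proposal with utility change $d_t$ and judge output $S$ is drawn as follows.

- With probability $1-\omega$ it is null, and $d_t=0$.
- With probability $\omega p$ it is beneficial, $d_t=gs(x_t)$, and $S$ has a fixed law $\nu$.
- With probability $\omega(1-p)$ it is harmful, $d_t=-hs(x_t)$, and $S$ is the output of a uniformly drawn pool entry.

A decision $A_t\in\{0,1\}$ gives $x_{t+1}=x_t+A_td_t$. Utility stays in $(0,1)$ because $hs(x)<x$ and $gs(x)<1-x$. The expected gain, expected loss, and drift are

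$$G_t=\omega pg\,s(x_t),\qquad H_t=\omega(1-p)h\,s(x_t),\qquad D_t=\mathbb E[A_td_t\mid\mathcal F_t].$$

Put $R=G_t/H_t=pg/((1-p)h)$ and $\rho_t=D_t/G_t$.

A drawn harmful template with output $j$ is copied once with an $\mathcal F_t$-measurable probability $r_{t,j}$. Nothing else alters the pool. Thus $n_{j,\cdot}$ is a count with step probability $\omega(1-p)r_{t,j}n_{j,t}/n_t$, and its rate is

$$\gamma_t(n_{j,\cdot})=\frac{\omega(1-p)\,r_{t,j}}{n_t}.\tag{4}$$

### 2.2 FIXED COPYING RATES

In the binary model the outputs are $0$ and $1$, and beneficial proposals always receive $1$. Harmful templates with output $1$ are misclassified. Their share of the pool is $Q_t=n_{1,t}/n_t$, and $q^{[k]}$ denotes this share after the $k$th copy. The source paper works in the initially improving regime $Q_0<R<1$.

**Theorem 1** (Takeover by misclassified templates)**.** *Let $r_{t,j}=r_j$ be constants with $0\le r_0<r_1\le1$. Almost surely, infinitely many copies are made, $Q_t\to1$, and*

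$$\log(1-q^{[k]})=-\Big(1-\frac{r_0}{r_1}\Big)\log k+O(1).\tag{5}$$

*In particular, $\log(1-q^{[k]})/\log k\to-(1-r_0/r_1)$. If $A=S$ and $R<1$, then almost surely $\rho_t=1-Q_t/R<0$ for all large $t$. If also $Q_0<R$ and $r_0>0$, then with positive probability $Q_t$ falls while the drift is still positive.*

*Proof.* Let $C_t=\omega(1-p)\sum_{i<t}1/n_i$. Since $n_i\le N+i$, we have $C_t\to\infty$. By Eqs. (2) and (4),

$$\log n_{1,t}=r_1C_t+O(1),\qquad \log n_{0,t}=r_0C_t+O(1).$$

Hence $n_{1,t}\to\infty$ and $n_{0,t}/n_{1,t}\to0$. It follows that $Q_t\to1$ and $\log n_t=r_1C_t+O(1)$, so

$$\log(1-Q_t)=\log n_{0,t}-\log n_t=-\Big(1-\frac{r_0}{r_1}\Big)\log n_t+O(1).$$

After the $k$th copy $n_t=N+k$, which gives Eq. (5).

Under $A=S$ we have $D_t=G_t-H_tQ_t$, so $\rho_t=1-Q_t/R\to1-1/R<0$. For the last claim, the first round copies an output-$0$ template with probability $\omega(1-p)r_0(1-Q_0)>0$, and then $Q_1<Q_0<R$. □

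The consequence for fixed acceptance rules is deduced as in the source paper.

**Corollary 1** (Fixed rules end with negative drift)**.** *Let $R<1$. Suppose that output $j$ is accepted with fixed probability $\pi_j$, that exactly the accepted harmful templates are copied, and that $D_0>0$. Then $\pi_1>\pi_0$, and almost surely $Q_t\to1$ and $D_t/H_t\to\pi_1(R-1)<0$.*

*Proof.* Here $r_j=\pi_j$, and

$$D_t/H_t=R\pi_1-Q_t\pi_1-(1-Q_t)\pi_0=\pi_1(R-1)+(\pi_1-\pi_0)(1-Q_t).$$

Since $\pi_1(R-1)\le0$, positivity at $t=0$ forces $\pi_1>\pi_0$. Thm. 1 then sends the last term to zero. □

## 3 ADAPTIVE RULES

We now take any finite output set and any law $\nu$. At round $t$, output $j$ is accepted with an $\mathcal F_t$-measurable probability $\pi_{t,j}$, using fresh randomness. Exactly the accepted harmful templates are copied, so $r_{t,j}=\pi_{t,j}$. Assume $R<1$, which means $\eta=(1-p)h-pg>0$.

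Let $I_t=\mathbf 1\{A_td_t\ne0\}$ indicate a revision, and let $(D_t)_-=\max(-D_t,0)$. With $0\log0=0$, define

$$M_T=\sum_{t<T}I_t,\qquad B_T=\sum_{t<T}\frac{(D_t)_-}{n_ts(x_t)},\qquad \Phi_0=\mathsf H_{N-1}-\sum_j\nu_j\mathsf H_{n_{j,0}-1}+\sum_j\nu_j\log\nu_j.$$

**Theorem 2** (Revisions require negative drift)**.** *For every such rule and every stopping time $T$, possibly infinite,*

$$\eta\,\mathbb E\log(1+M_T/N)\le p(g+h)\Phi_0+\mathbb E B_T.\tag{6}$$

*Moreover,*

$$\eta\log(1+M_t/N)\le B_t+O(1),\tag{7}$$

*so $\mathbb P(M_\infty=\infty,\ B_\infty<\infty)=0$. On almost every path whose drift is eventually nonnegative, revisions stop, and utility stays at a point of $(0,1)$ where $G_t>0$.*

*Proof.* We derive one inequality among clocks and apply each part of Lem. 1 to it.

**An inequality among clocks.** Beneficial and harmful proposals are accepted with respective probabilities $\alpha_t=\sum_j\nu_j\pi_{t,j}$ and $\beta_t=\sum_jn_{j,t}\pi_{t,j}/n_t$. Hence

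$$\mathbb E[I_t\mid\mathcal F_t]=\omega\{p\alpha_t+(1-p)\beta_t\},\qquad D_t/s(x_t)=\omega\{pg\alpha_t-(1-p)h\beta_t\}.$$

Using $\eta+g=(1-p)(g+h)$ and $\eta-h=-p(g+h)$, we obtain

$$\eta\,\mathbb E[I_t\mid\mathcal F_t]=p(g+h)\,\omega(1-p)(\alpha_t-\beta_t)-D_t/s(x_t).\tag{8}$$

The pool size $n$ and the process $N+M$ are counts. Every copy comes from a revision, so $n_t\le N+M_t$. Together with Eq. (4), this gives

$$\gamma_t(N+M)\le\frac{\mathbb E[I_t\mid\mathcal F_t]}{n_t},\qquad \sum_j\nu_j\gamma_t(n_{j,\cdot})=\frac{\omega(1-p)\alpha_t}{n_t},\qquad \gamma_t(n)=\frac{\omega(1-p)\beta_t}{n_t}.$$

Dividing Eq. (8) by $n_t$ and summing over rounds yields

$$\eta\,\Gamma_t(N+M)\le p(g+h)\Big\{\sum_j\nu_j\Gamma_t(n_{j,\cdot})-\Gamma_t(n)\Big\}+B_t.\tag{9}$$

**Along paths.** By Eq. (2), the left side of Eq. (9) is $\eta\log(1+M_t/N)+O(1)$, and the term in braces is $\sum_j\nu_j\log(n_{j,t}/n_t)+O(1)$. This sum is nonpositive, which proves Eq. (7).

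If the drift is eventually nonnegative, then $B_\infty<\infty$, and so $M_\infty<\infty$. Utility is then eventually a constant in $(0,1)$, where $G_t>0$.

**In expectation.** Let $T$ be bounded, and take expectations in Eq. (9) at time $T$. By Eqs. (3) and (1), the left side has mean at least $\eta\,\mathbb E\log(1+M_T/N)$. By the same equations, the term in braces has mean at most

$$\mathsf H_{N-1}-\sum_j\nu_j\mathsf H_{n_{j,0}-1}+\mathbb E\sum_j\nu_j\log\frac{n_{j,T}}{n_T}.$$

This is at most $\Phi_0$, because $\log y\le y-1$ gives

$$\sum_{j:\nu_j>0}\nu_j\log\frac{n_{j,T}}{\nu_jn_T}\le\sum_{j:\nu_j>0}\Big(\frac{n_{j,T}}{n_T}-\nu_j\Big)\le0.$$

Thus Eq. (6) holds for bounded $T$. For general $T$, apply it to $T\wedge k$ and let $k\to\infty$ by monotone convergence. □

## 4 COMPARISON OF PROOFS

**Fixed rates.** Tab. 1 lists the steps of earlier methods that our proof of Thm. 1 omits. Several of the cited works treat more general reinforcement, and the embedding also identifies limit laws. The comparison concerns only their use for Thm. 1.

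Table 1: Steps removed from earlier routes to Thm. 1.

| Method | Steps not needed here |
|---|---|
| Birth-process embedding (source paper, App. A.1) | Reduction to the chain of additions; continuous-time construction; geometric law and second moment; martingale convergence; positivity of the limit; a separate case for $r_0=0$ |
| Ratios of powers (Pemantle and Volkov, 1999; May and Flournoy, 2009) | Prior proof that both counts diverge; an expansion that gives a supermartingale only for large counts; a family of exponents |
| Normalized counts (Zhang et al., 2008) | Preliminary growth bounds; control of second-order error terms |
| Harmonic martingale in $L^2$ (as in *Pólya Grammars*, 2026) | Orthogonality of increments; summability of their squares; an $L^2$ convergence or maximal theorem |

The last method is the closest competitor. Adapted to this model, it gives a proof of similar length, so our gain over it is in the tools required. Its second-moment argument is replaced by the inequality $1+\gamma\le e^\gamma$. That inequality bounds a count from above, and the constant mean of the harmonic martingale then supplies the lower bound.

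The simpler argument loses no precision in the rate. If one also invokes the convergence of nonnegative supermartingales, then $n_{j,t}e^{-r_jC_t}$ has a finite limit, which is positive by Eq. (2). This recovers the known fact that $k^{1-r_0/r_1}(1-q^{[k]})$ converges almost surely to a limit in $(0,\infty)$.

**Adaptive rules.** The constant $\Phi_0$ and the algebra of Eq. (8) come from the source paper, and our proof of Eq. (6) rearranges its calculation. The saving is in the pathwise claim. The source paper bounds the squared increments of a potential, applies $L^2$ martingale convergence, and then localizes to pass from conditional revision probabilities to actual revisions. Here Eq. (2) replaces all three steps, because it applies to the revision count as well as to the pool.

## 5 CONCLUSION AND DISCUSSION

One supermartingale keeps the logarithm of any count within a bounded distance of its clock (Lem. 1). Under fixed copying rates the clocks are proportional, which gives the takeover by misclassified templates and its exponent (Thm. 1 and Cor. 1). Under adaptive rules the clocks obey a linear inequality, which gives the tradeoff between revisions and negative drift (Thm. 2). The exact harmonic identity relies on templates being copied one at a time, as they are in the source model. Adding many copies in one round would introduce an error term.

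## A TWO FACTS ABOUT STOPPING

Let $Y$ be a supermartingale and let $T\le m$ be a stopping time. Then

$$Y_T-Y_0=\sum_{t<m}\mathbf 1\{T>t\}(Y_{t+1}-Y_t).$$

Since $\{T>t\}\in\mathcal F_t$, each term has nonpositive mean. Thus $\mathbb EY_T\le Y_0$, with equality for a martingale.

Suppose also that $Y\ge0$, and let $\tau$ be the first time it exceeds a level $K>0$. Then $K\,\mathbb P(\tau\le m)\le\mathbb EY_{\tau\wedge m}\le Y_0$. Letting $m\to\infty$ gives $\mathbb P(\sup_tY_t>K)\le Y_0/K$. Letting $K\to\infty$ shows that $Y$ is almost surely bounded. □
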